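# A Short Proof of the Bound on the Maximal Deviation Between Two Half-Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the theorem of Vapnik, Levin and Le Cun on the largest difference between the error rates of a learning machine on two half-samples. An induction on the number of errors and one application of Jensen's inequality replace both the estimate of hypergeometric tails and the integration of those tails. The proof is self-contained, keeps the original constant, and removes one additive term. The companion theorem on the effective VC-dimension follows from the same inequality.

## 1 Introduction.

In (Vapnik, Levin and Le Cun, 1994) the capacity of a classifier is estimated from the largest gap it can produce between its error rates on two samples of size $l$. The main theoretical result there is Theorem 1, which bounds the mean of this gap given that the gap is large compared with the empirical variance of the errors. The purpose of this note is to simplify its proof.

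The original proof, the only one known to us, has three stages. A joint tail probability is reduced to a sum of hypergeometric probabilities. That sum is estimated, with separate formulas for even and odd numbers of errors, by a calculation for which the reader is sent to (Vapnik, 1982, pp. 173–176). Finally, the tail bound is integrated in two pieces and the dividing point is optimized. Vapnik's calculation was later extended in (Hush and Scovel, 2005); related estimates are compared in (Greene and Wellner, 2017).

Other relative deviation bounds have short proofs that swap the $i$-th examples of the two samples at random (Anthony and Shawe-Taylor, 1993; Portier, 2026). We show that invariance under such swaps does not imply Theorem 1 with its stated constant.

Our argument starts by giving the sign $+1$ to the examples of one half-sample and $-1$ to those of the other. Under a random shuffle, a rule with $m$ errors *draws $m$ of these $2l$ signs without replacement*, and its deviation is their sum divided by $l$. The finite-population factor for $m$ draws, $m(2l-m+1)/2l$, is at most $2l$ times the variance term in the theorem. So the crudest estimate for a single sign already gives the right dependence on the variance. An exponential moment then bounds the conditional mean directly, and no tail probability is needed.

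The tools are known; the contribution is their use to shorten this proof. The lemma of Appendix 1 is a special case of the bound of (Serfling, 1974), and we prove it by writing his martingale argument as an induction, using the lemma of (Hoeffding, 1963). For recent versions see (Bardenet and Maillard, 2015) and (Lee and Kim, 2026); the latter also exchange the roles of drawn and marked items. Subtracting a variance term in the exponent is familiar from offset Rademacher averages (Liang, Rakhlin and Sridharan, 2015). The use of Jensen's inequality conditionally on an event follows (Massart, 2007, Chapter 2), where it derives from an argument of Pisier. Everything we use from these works is proved below.

Sections 2 and 3 state the two theorems, and Section 4 gives the example on swaps. The proof of the main theorem is in Appendix 1 and that of its companion in Appendix 2. Appendix 3 proves the classical bound on the growth function, which the 1994 paper quotes.

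## 2 Bounds on the Maximal Deviation.

Let $f(x,\alpha)$, $\alpha\in\Lambda$, be functions from $X$ to $\{0,1\}$.

**Definition:** A finite subset of $X$ is *shattered* if these functions label it in every possible way. The *VC-dimension* $h$ is the size of a largest shattered set. We assume $1\le h<\infty$.

Let $Z=(x_1,\omega_1;\ldots;x_{2l},\omega_{2l})$ consist of independent, identically distributed examples with labels $\omega_i\in\{0,1\}$. Write $\nu_1(\alpha)$ and $\nu_2(\alpha)$ for the error rates of $f(x,\alpha)$ on the first $l$ and the last $l$ examples, and put

$$\xi=\sup_{\alpha\in\Lambda}(\nu_1(\alpha)-\nu_2(\alpha)).$$

The difference takes finitely many values, so the supremum is attained at some $\alpha^\star=\alpha^\star(Z)$. Ties may be broken by any rule. As in the original paper, the functions of $Z$ that we consider are taken to be measurable.

The *error set* of $\alpha$ is $A(\alpha)=\{i: f(x_i,\alpha)\neq\omega_i\}$. Let $\mathcal A(Z)$ be the family of distinct error sets, and let $\Delta=|\mathcal A(Z)|$. For $2l\ge h$ we have (Appendix 3)

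$$\Delta\le(2le/h)^h. \tag{1}$$

The 1994 paper distinguishes three ranges of $l/h$.

**Case 1** ($l/h\le 0.5$). Only the inequality $\xi\le1$ is asserted.

**Case 2** ($l/h>0.5$, of interest when $l/h$ is small). For $\delta>0$ put

$$\nu=\frac{\nu_1(\alpha^\star)+\nu_2(\alpha^\star)}2,\qquad \sigma^2=\Big(\nu+\frac1{2l}\Big)\Big(1+\frac1{2l}-\nu\Big),\qquad B_\delta=\{Z:\ \xi>\delta\sigma^2\}.$$

Whenever we condition on $B_\delta$, its probability is assumed positive.

**Theorem 1** (Vapnik, Levin and Le Cun, 1994). *For every $l\ge h/2$ and $\delta>0$,*

$$E\{\xi\mid B_\delta\}\le\frac4\delta\left(\frac{\ln(2l/h)+1}{l/h}+\frac{1-\ln P(B_\delta)}{l}\right). \tag{2}$$

Appendix 1 establishes, for every $l\geq 1$, the sharper inequality

$$E\{\xi\mid B_\delta\}\le\frac4{\delta l}\,\ln\frac{E\Delta}{P(B_\delta)}. \tag{3}$$

By (1), this gives (2) even with $-\ln P(B_\delta)$ in place of $1-\ln P(B_\delta)$.

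**Case 3** ($l/h$ is large). Here one uses an unconditional bound, obtained in Appendix 2 for every $l\ge h/2$:

$$E\xi\le\sqrt2\,\sqrt{\frac{\ln(2l/h)+1}{l/h}}. \tag{4}$$

## 3 Bounds with the Effective VC-dimension.

Since (3) involves only the mean number of error sets, a sufficiently improbable part of $X$ can be ignored. Let $X^\star\subset X$ have probability $1-\eta$, and let the restrictions of the functions to $X^\star$ have VC-dimension $h^\star\ge1$.

**Theorem 2** (Vapnik, Levin and Le Cun, 1994). *Suppose that $l>h$ and*

$$\eta<\frac1{2l}\left(\frac{2le}{h^\star}\right)^{h^\star}\left(\frac h{2le}\right)^h. \tag{5}$$

*Then*

$$E\{\xi\mid B_\delta\}<\frac4\delta\left(\frac{\ln(2l/h^\star)+1}{l/h^\star}+\frac{1-\ln P(B_\delta)}l\right), \tag{6}$$

$$E\xi<\sqrt{\frac{\ln(2l/h^\star)+1}{l/h^\star}}+\frac3{\sqrt{lh^\star(\ln(2l/h^\star)+1)}}. \tag{7}$$

**Remark.** Passing to $X^\star$ costs a factor $2$ in the bound on $E\Delta$. The term saved in (3) pays for it, because $\ln2<1$.

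## 4 Why Swapping Pairs Is Not Enough.

This section is not needed for the proofs. It exhibits a distribution of $Z$ that is invariant under each swap of examples $i$ and $l+i$, and for which (2) is false.

Take the two constant functions, so that $h=1$, and let all the $x_i$ equal one fixed point. Let $\omega_1,\ldots,\omega_l$ be independent fair bits and put $\omega_{l+i}=1-\omega_i$. This distribution has the stated invariance, and $\nu=1/2$ always. For $\delta=7/2$,

$$B_\delta=\Big\{\xi>\tfrac78(1+1/l)^2\Big\}.$$

If $\omega_1=\cdots=\omega_l=1$ then $\xi=1$, so $P(B_\delta)\ge2^{-l}$ for $l\ge15$. The left side of (2) exceeds $7/8$, while its right side is at most

$$\frac87\left(\ln2+\frac{\ln(2l)+2}{l}\right),$$

which tends to $\frac87\ln2<0.8$. Thus (2) fails for large $l$. A proof with the constant $4$ must use more than these swaps; ours uses invariance under all permutations.

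## 5 Conclusion

Theorem 1 follows from a bound on the exponential moment of one random sign, an induction, and Jensen's inequality, together with the usual count of error sets. The hypergeometric sums, the distinction between even and odd error counts, and the optimized tail integral are all unnecessary. The same moment inequality gives the unconditional bound and Theorem 2.

## 6 Appendix 1. Proof of Theorem 1.

Put $N=2l$ and $v_m=m(N-m+1)/N$. Call $s\in\{-1,1\}^N$ *balanced* if its coordinates sum to zero.

**Lemma.** *If $s$ is a uniformly random balanced vector, then for every fixed $A\subset\{1,\ldots,N\}$ and every real $t$,*

$$E\exp\Big\{t\sum_{i\in A}s_i\Big\}\le\exp\{t^2v_{|A|}/2\}.$$

*Proof.* For a single random sign $u\in\{-1,1\}$ with mean $\mu$, the function $\varphi(t)=\ln Ee^{tu}$ satisfies $\varphi(0)=0$, $\varphi'(0)=\mu$ and $\varphi''=1-(\varphi')^2\le1$. Hence

$$Ee^{tu}\le e^{t\mu+t^2/2}. \tag{8}$$

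By symmetry it suffices to treat the sums $S_m=s_1+\cdots+s_m$. We use induction on $m$, for all $t$ at once; the case $m=0$ is trivial. Let $m<N$. The remaining $r=N-m$ signs sum to $-S_m$, so $s_{m+1}$ has mean $-S_m/r$ given $s_1,\ldots,s_m$. By (8) and the induction hypothesis,

$$Ee^{tS_{m+1}}\le e^{t^2/2}\,Ee^{t(1-1/r)S_m}\le\exp\Big\{\frac{t^2}2\big(1+(1-1/r)^2v_m\big)\Big\}.$$

Since $v_m=m(r+1)/N$ and $(1-1/r)^2(r+1)=(r-1)(1-1/r^2)\le r-1$,

$$1+(1-1/r)^2v_m\le1+\frac{m(r-1)}N=\frac{(m+1)r}N=v_{m+1}.\qquad\square$$

To prove the theorem, fix $t$ and define, for balanced $s$,

$$W(Z,s)=\sum_{A\in\mathcal A(Z)}\exp\Big\{t\sum_{i\in A}s_i-\frac{t^2}2v_{|A|}\Big\}.$$

Applying one permutation to both the examples and the signs leaves $W$ unchanged, and permuting the examples preserves the distribution of $Z$. So $EW(Z,s)$ is the same for all balanced $s$. For each fixed $Z$, the lemma shows that the average of $W(Z,s)$ over $s$ is at most $\Delta$. Therefore $EW(Z,s)\le E\Delta$ for every balanced $s$.

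Take $s_i=1$ for $i\le l$ and $s_i=-1$ for $i>l$. The set $A(\alpha^\star)$ has $M=2l\nu$ elements, and its signs sum to $l\xi$. Keeping only this term of $W$ gives

$$E\exp\{tl\xi-t^2v_M/2\}\le E\Delta. \tag{9}$$

On $B_\delta$ we have

$$v_M\le\frac{(M+1)(2l-M+1)}{2l}=2l\sigma^2<\frac{2l\xi}\delta .$$

With $t=\delta/2$, the exponent in (9) is therefore at least $\delta l\xi/2-\delta l\xi/4=\delta l\xi/4$ on $B_\delta$. By Jensen's inequality,

$$\exp\Big\{\frac{\delta l}4E\{\xi\mid B_\delta\}\Big\}\le E\{e^{\delta l\xi/4}\mid B_\delta\}\le\frac{E\Delta}{P(B_\delta)}.$$

Taking logarithms gives (3), and (1) then gives (2). $\square$

## 7 Appendix 2. Proof of Theorem 2.

Write $L=\ln E\Delta$. The integers $M$ and $2l+1-M$ have product at most $l(l+1)$, so $v_M\le(l+1)/2$. Jensen's inequality applied to (9) gives

$$tl\,E\xi-\frac{t^2(l+1)}4\le L$$

for all $t$. The choice $t=2lE\xi/(l+1)$ yields

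$$l(E\xi)^2\le L+L/l. \tag{10}$$

This holds for every $l\ge1$, and together with (1) it proves (4).

Now assume the hypotheses of Theorem 2 and put $H=h^\star(\ln(2l/h^\star)+1)$. If all the $x_i$ lie in $X^\star$, then (1) holds with $h^\star$ in place of $h$, that is, $\Delta\le e^H$. The complementary event has probability at most $2l\eta$. By (1) and (5),

$$E\Delta\le e^H+2l\eta\,(2le/h)^h<2e^H.$$

Thus $L<H+\ln2<H+1$, and (3) gives (6).

Also $\Delta\le2^{2l}$, so $L/l\le2\ln2$. From (10),

$$l(E\xi)^2<H+3\ln2<H+6<\big(\sqrt H+3/\sqrt H\big)^2.$$

Dividing by $l$ and taking square roots gives (7). $\square$

## 8 Appendix 3. Counting the Error Sets.

Inequality (1) is the standard consequence of the counting lemma of (Vapnik and Chervonenkis, 1971; Sauer, 1972; Shelah, 1972). We include the well-known inductive proof of the form due to (Pajor, 1985).

Say that $F\subset\{0,1\}^N$ shatters an index set $I$ if its restrictions to $I$ include all $2^{|I|}$ patterns. We claim that a nonempty $F$ shatters at least $|F|$ sets. A single vector shatters the empty set. If $|F|>1$, split $F$ into nonempty parts $F_0$ and $F_1$ according to a coordinate $i$ on which it is not constant. Neither part shatters a set containing $i$. If one part shatters $I$, so does $F$; if both do, then $F$ also shatters $I\cup\{i\}$. By induction on $|F|$, the family $F$ shatters at least $|F_0|+|F_1|=|F|$ sets.

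Apply this with $N=2l$ to the vectors $(f(x_1,\alpha),\ldots,f(x_N,\alpha))$. For fixed labels they correspond bijectively to the error sets, and every index set they shatter has at most $h$ elements. Since $h\le N$,

$$\Delta\le\sum_{j=0}^h\binom Nj\le\Big(\frac Nh\Big)^h\sum_{j=0}^N\binom Nj\Big(\frac hN\Big)^j=\Big(\frac Nh\Big)^h\Big(1+\frac hN\Big)^N\le\Big(\frac{Ne}h\Big)^h.\qquad\square$$
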